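# MINIMAL SOLUTIONS AND IDEAL POINTS IN RANDOM SET OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study a set optimization problem whose values are $n$ independent samples of $m$ uniform points of $[0,1]^d$, compared by the lower set relation of the cone $\mathbb R^d_+$. The dimension $d$ is fixed. For $d\ge3$ and $m\to\infty$, one sample precedes another with probability asymptotic to a constant times $m^{1-d}$. When it does, one of its points lies below all but a stochastically bounded number of the points of both samples. For $d=2$ the probability is asymptotic to $(2\pi m)^{-1/2}$, and typically there is no such point. For $d\geq3$ we deduce the asymptotics of the expected number of $l$-minimal solutions as $n\to\infty$, whatever the growth of $m$. For $d=2$ we obtain them for fixed $m$, and we prove the existence of a threshold exponent, whose value is left open.

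**Key words:** *set optimization, lower set relation, ideal point, random Pareto front*

**Mathematics Subject Classification:** *90C29, 60D05, 60F10*

---

## 1 Introduction

An optimization problem with a set-valued objective can be solved in two different senses, and it is natural to ask how far apart the answers usually are.

Consider the problem (P):

$$\text{Minimize } F(x)\quad\text{subject to}\quad x\in X,$$

where the values of $F$ are subsets of a linear space ordered by a cone $K$. The vector criterion accepts $x$ when $F(x)$ contains a minimal point of the union of all the values. The set criterion of Kuroiwa [10] compares whole values through the relation $A\le^l B\iff B\subset A+K$. Its solutions are called $l$-minimal. See [7] for a survey.

Hernández and Rodríguez-Marín [8] liken the vector criterion to judging football teams by their best players, and they motivate the set criterion by the choice among finitely many production sets. Yet their multiplier rule [8, Theorem 4.2] assumes that the optimal value has an *ideal point*, that is, $F(x_0)\subset y_0+K$ for some $y_0\in F(x_0)$. Such a team is represented by one player. This suggests two questions. When one team is better than another, is it because of one player? And how many optimal teams are missed by looking only at players?

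We answer them for $n$ teams of $m$ players, each player having $d$ independent, continuously distributed scores. Let $R(n,m)$ be the expected number of $l$-minimal teams, and put $\tau=n/m^{d-1}$.

(a) If $d\ge3$ and $m\to\infty$, one team precedes another with probability asymptotic to a constant times $m^{1-d}$. Given this event, it has a point which is ideal up to a number of exceptions that converges in law. If $d=2$, the probability is asymptotic to $(2\pi m)^{-1/2}$ and typically no point is nearly ideal (Theorem 3.5).

(b) If $d\ge3$ and $\tau\to\infty$, then, uniformly in $m$,
$$R(n,m)\sim\kappa_m\frac{(\log\tau)^{d-1}}{(d-1)!},$$
where $\kappa_m/m^{d-1}$ has a positive limit. If instead $m\to\infty$ and $\tau$ has a finite limit, we identify the limit of $R(n,m)/n$. Thus the set criterion begins to discard a positive proportion of the teams when $n$ is of order $m^{d-1}$ (Theorems 4.2 and 4.5).

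(c) For fixed $m$ and $d\ge2$, as $n\to\infty$, the expected number of vector solutions is asymptotic to $R(n,m)/\kappa_m$. So is the expected number of $l$-minimal teams with an ideal point (Corollary 4.3).

(d) If $d=2$, the threshold lies at $n=m^{\gamma+o(1)}$ for a constant $\gamma\in[1/2,1)$, which we do not determine (Theorem 4.6).

For $m=1$ one counts the minimal points of a random sample, which is a classical subject. Their number $M_N$ in a sample of size $N$ has mean asymptotic to $(\log N)^{d-1}/(d-1)!$; see Barndorff-Nielsen and Sobel [3] and also Bentley, Kung, Schkolnick and Thompson [5]. Central limit theorems are due to Baryshnikov [4] and to Bai, Devroye, Hwang and Tsai [2]. Random sets that are minimal for inclusion were counted by Bläsius, Friedrich and Schirneck [6]. We know of no such results for $\le^l$.

The comparison of two teams depends on $\mathbb E\,2^{-M_{2m}}$. For $d\ge3$ this quantity is governed by the extreme lower tail of $M_{2m}$, which central limit theorems do not describe. Our main step is to find the asymptotics of $\mathbb E\,z^{M_N}$ for $d\geq 3$ and every $0<z<1$ (Theorem 3.3).

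Section 2 fixes the model. Section 3 compares two random sets, and Section 4 counts the solutions of (P).

## 2 Notations

Throughout, $d\ge2$ is fixed, constants may depend on it, and $K=\mathbb R^d_+$. We write $|v|=v_1+\dots+v_d$, $\mathbf 1=(1,\dots,1)$, $s_+=\max\{s,0\}$ and $(m)_k=m(m-1)\cdots(m-k+1)$. The set of minimal points of $A$ is $\operatorname{Min}A$. The expectation of $U$ over an event $H$ is $\mathbb E[U;H]$.

A *sample* is a set of independent uniform points of $[0,1]^d$. Increasing changes of the coordinates reduce any product of continuous distributions to this case. In (P) we take $X=\{1,\dots,n\}$, and $F(1),\dots,F(n)$ are independent samples of size $m$.

As in [8], $x$ is $l$-minimal if $F(x')\le^lF(x)$ implies $F(x)\le^lF(x')$. Weak $l$-minimality is defined with $\operatorname{int}K$ in place of $K$. Almost surely there are no ties among the coordinates. Then, for $x'\ne x$,

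$$F(x')\le^lF(x)\iff\operatorname{Min}(F(x)\cup F(x'))\subset F(x'),\tag{2.1}$$

and the same holds with $\operatorname{int}K$. So both notions of solution mean that no $x'\neq x$ satisfies $F(x')\le^lF(x)$.

From now on $A$ and $B$ are independent samples of size $m$, and

$$p(A)=\mathbb P(B\le^lA\mid A),\qquad p_m=\mathbb E\,p(A).$$

The expected number of $l$-minimal solutions is

$$R(n,m)=n\,\mathbb E(1-p(A))^{n-1}.\tag{2.2}$$

Let $M_N$ be the number of minimal points of a sample of size $N$, with $M_0=0$. For $0<z<1$ put

$$Z_N(z)=\mathbb E\,z^{M_N},\qquad S(z)=\sum_{N\ge0}Z_N(z),\qquad S=S(1/2).$$

**Lemma 2.1.** *There is a constant $C$ such that, for every event $H$ determined by the set $A\cup B$,*

$$0\le\mathbb E[2^{-M_{2m}};H]-\mathbb P(B\le^lA,\ H)\le\frac Cm\,Z_{2m}(3/4).$$

*Proof.* Given $A\cup B$, the set $B$ is a uniformly chosen subset of size $m$. If the union has $k$ minimal points, then by (2.1) the conditional probability of $B\le^lA$ is $(m)_k/(2m)_k$. This number lies between $2^{-k}(1-k^2/m)$ and $2^{-k}$. Finally, $k^22^{-k}\le C(3/4)^k$. □

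## 3 Comparison of Two Random Sets

In logarithmic coordinates, which are also used in [2], a sample with few minimal points yields a covering of a simplex by negative homothetic copies of itself. Ambrus [1] showed that the ratios in such a covering add up, in absolute value, to at least the dimension of the simplex. We need a strict improvement when no copy covers almost everything, and we must be able to discard the small copies. We obtain both by looking only at edges.

**Lemma 3.1.** *Let $d\ge3$ and $0<\beta\le1$. There is $c(\beta)\in(0,d/2]$, with $c(\beta)<d/2$ if $\beta<1$, such that*

$$f(v):=\sum_{j<k}(v_j+v_k-1)_+\le c(\beta)\,(|v|-1)$$

*for all $v\in[0,1]^d$ with $|v|\ge1$ and $\min_jv_j\le\beta$.*

*Proof.* By symmetry we may assume that $v$ belongs to the polytope

$$\big([0,1]^{d-1}\times[0,\beta]\big)\cap\{|v|\ge1\}.$$

Since $f$ is convex, it suffices to check the vertices. If $|v|=1$, then $f(v)=0$. Any other vertex is a vertex of the box. Hence $v_d\in\{0,\beta\}$, some number $i\ge1$ of the other coordinates equal $1$, and the rest vanish. Then

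$$f(v)=\binom i2+iv_d=\frac{i+1}2(|v|-1)-\frac{(i-1)(1-v_d)}2.$$

So $f(v)/(|v|-1)\le d/2$. Equality requires $i=d-1\ge2$ and then $v_d=1$. Take for $c(\beta)$ the largest of these finitely many ratios. □

**Lemma 3.2.** *Let $d\ge3$ and $z,\varepsilon\in(0,1)$. As $N\to\infty$, the following statements hold:*

(i) $Z_N(z)\le N^{1-d+o(1)}$*; in particular $S(z)<\infty$;*

(ii) $\mathbb E\big[z^{M_N};\ \text{no sample point lies in }[0,N^{\varepsilon-1}]^d\big]=o(N^{1-d})$.

*Proof.* Put $\ell=\log(N/\log^2N)$. For a sample point $y$, let

$$t(y)=(-\log y_1,\dots,-\log y_d),\qquad r(y)=|t(y)|-\ell.$$

Let $\Sigma$ be the sum of $r(y)$ over the sample points with $r(y)>\ell^{1/3}$. The variable $|t(y)|$ has density $s^{d-1}e^{-s}/(d-1)!$, and $Ne^{-\ell}=\log^2N$. So, for each $0<\theta<1$, independence gives

$$\mathbb E\,e^{\theta\Sigma}\le\exp\Big(\log^2N\int_{\ell^{1/3}}^\infty(\ell+r)^{d-1}e^{-(1-\theta)r}\,dr\Big)\longrightarrow1.$$

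By Markov's inequality, for every fixed $\alpha>0$,

$$\mathbb P(\Sigma\ge\alpha\ell)\le N^{-\alpha+o(1)}.\tag{3.1}$$

Let $T=\{u\in\mathbb R^d_+:|u|=\ell\}$ and $c_0=2d/\log(1/z)$. Let $G$ be the event that $M_N\le c_0\ell$ and that every $u\in T$ satisfies $u\le t(y)$ for some minimal point $y$.

Rounding up the coordinates of the points of $T$ produces at most $(\ell+2)^d$ integer vectors $u'$, each with $|u'|\le\ell+d$. For each of them, the probability that no sample point satisfies $t(y)\ge u'$ is at most $\exp(-e^{-d}\log^2N)$. If some sample point satisfies this inequality, then so does a minimal one. Since $z^{c_0\ell}=e^{-2d\ell}$, we obtain

$$\mathbb E[z^{M_N};G^c]=O(N^{-d}).\tag{3.2}$$

Assume now that $G$ occurs and that $N$ is large. For $0\le\sigma\le\ell^{5/6}$ put $\ell_\sigma=\ell-d\sigma$. With $e_1,\dots,e_d$ the standard basis, consider the following $\binom d2$ segments in $T$:

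$$\{\sigma\mathbf 1+se_j+(\ell_\sigma-s)e_k:\ 0\le s\le\ell_\sigma\},\qquad j<k.$$

Let $\lambda_\sigma(y)$ be the total length, measured in the parameter $s$, of their parts lying below $t(y)$. The minimal points cover all the segments, so

$$\sum_{y\text{ minimal}}\lambda_\sigma(y)\ge\binom d2\ell_\sigma.\tag{3.3}$$

Suppose that $\lambda_\sigma(y)>0$. Then $t(y)\ge\sigma\mathbf 1$. Setting $v_j=\min\{1,(t_j(y)-\sigma)/\ell_\sigma\}$, we have

$$\lambda_\sigma(y)=\ell_\sigma f(v),\qquad 0<\ell_\sigma(|v|-1)\le r(y).$$

Lemma 3.1 gives

$$\lambda_\sigma(y)\le c\,r(y)\tag{3.4}$$

with $c=d/2$. On the event in (ii), each sample point has a coordinate with $t_j(y)<(1-\varepsilon)\log N\le(1-\varepsilon/2)\ell_\sigma$. There (3.4) holds with $c=c(1-\varepsilon/2)<d/2$.

Next we discard the points with small $r(y)$. If $u\in T$ and $u\le t(y)$, then $t_j(y)-r(y)\le u_j\le t_j(y)$ for all $j$. Since $d\ge3$, every point of the segments has a coordinate equal to $\sigma$. Therefore $\{\sigma:\lambda_\sigma(y)>0\}$ has measure at most $d\,r(y)_+$. By (3.4), the minimal points with $r(y)\le\ell^{1/3}$ contribute to (3.3), on average over $\sigma$, at most

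$$c_0\ell\cdot\frac d2\ell^{1/3}\cdot\frac{d\,\ell^{1/3}}{\ell^{5/6}}=O(\ell^{5/6}).$$

Choose $\sigma$ for which their contribution does not exceed its average. Then (3.3) and (3.4) yield

$$c\,\Sigma\ge\binom d2\ell-O(\ell^{5/6}),$$

with a deterministic error term. The quotient $\binom d2/c$ equals $d-1$ for $c=d/2$, and it exceeds $d-1$ on the event in (ii). Both statements follow from (3.1) and (3.2). □

We now show that the points not dominated by the point found in (ii) form $d$ smaller copies of the original problem. Put

$$\varepsilon=\frac1{d+3},\qquad\eta=N^{\varepsilon-1}.$$

For a vector $\mathbf k=(k_1,\dots,k_d)$ of nonnegative integers, let $H_{\mathbf k}$ be the event that:

- some sample point $y$ lies in $[0,\eta]^d$;
- no other sample point has two or more coordinates in $[0,\eta]$;
- for each $j$, exactly $k_j$ sample points have $j$th coordinate smaller than $y_j$.

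These events are pairwise disjoint.

**Theorem 3.3.** *Let $d\ge3$ and $0<z<1$. Then*

$$\lim_{N\to\infty}N^{d-1}Z_N(z)=z\,S(z)^d,$$

*and $N^{d-1}\mathbb E[z^{M_N};H_{\mathbf k}]\to z\prod_jZ_{k_j}(z)$ for every $\mathbf k$.*

*Proof.* Call an ordered pair of distinct sample points *bad* if the first lies in $[0,\eta]^d$ and the second has at least two coordinates in $[0,\eta]$. The expected number of bad pairs is at most

$$\binom d2N^2\eta^{d+2}=o(N^{1-d}).\tag{3.5}$$

Together with Lemma 3.2(ii), this gives

$$Z_N(z)=\sum_{\mathbf k}\mathbb E[z^{M_N};H_{\mathbf k}]+o(N^{1-d}).\tag{3.6}$$

Condition on the first sample point being $y\in[0,\eta]^d$. The boxes

$$Q_j=\{y'\in[0,1]^d:\ y'_j<y_j,\ \ y'_i>\eta\text{ for }i\ne j\}$$

are disjoint and have volumes $\omega y_j$, where $\omega=(1-\eta)^{d-1}$.

Suppose that no bad pair begins with $y$. Then each other sample point lies in $y+K$ or in one of the $Q_j$. Points of different boxes are incomparable with each other and with $y$, and no point of $y+K$ lies below a point of a box. Hence

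$$M_N=1+M^{(1)}+\dots+M^{(d)},$$

where $M^{(j)}$ is the number of minimal points of the part of the sample in $Q_j$.

Given $y$ and the numbers $k_j$ of points in the boxes, and with no conditioning on bad pairs, the $M^{(j)}$ are independent and distributed as $M_{k_j}$. We sum over the $N$ choices of the distinguished point and bound the effect of bad pairs by (3.5). This gives

$$\sum_{\mathbf k}\Big|\,\mathbb E[z^{M_N};H_{\mathbf k}]-b_N(\mathbf k)\,z\prod_jZ_{k_j}(z)\Big|=o(N^{1-d}),\tag{3.7}$$

where $b_N(\mathbf k)=0$ for $|\mathbf k|\ge N$, and otherwise

$$b_N(\mathbf k)=N\,(N-1)_{|\mathbf k|}\int_{[0,\eta]^d}(1-\omega|y|)^{N-1-|\mathbf k|}\prod_j\frac{(\omega y_j)^{k_j}}{k_j!}\,dy.$$

Extend the integral to $\{y\ge0:\omega|y|\le1\}$. Dirichlet's formula gives, for all $\mathbf k$,

$$b_N(\mathbf k)\le\omega^{-d}\frac{N!}{(N-1+d)!}\le\omega^{-d}N^{1-d},$$

and $\omega\to1$. On the other hand, $N\eta\to\infty$. For fixed $\mathbf k$, the substitution $y=s/N$ and Fatou's lemma give

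$$\liminf N^{d-1}b_N(\mathbf k)\ge\prod_j\int_0^\infty\frac{s^{k_j}e^{-s}}{k_j!}\,ds=1.$$

So $N^{d-1}b_N(\mathbf k)$ is uniformly bounded and tends to $1$. Since $S(z)<\infty$, the theorem follows from (3.6), (3.7) and dominated convergence. □

**Remark 3.4.** Convergence on $(0,1)$ of power series with nonnegative coefficients implies convergence of the coefficients. Thus, for $d\ge3$ and each $k\geq1$, $N^{d-1}\mathbb P(M_N=k)$ tends to the coefficient of $z^k$ in $zS(z)^d$, which is positive. All these probabilities therefore have the same order as $\mathbb P(M_N=1)=N^{1-d}$.

The next theorem answers the first question of the Introduction. Let $b^*$ be the point of $B$ whose largest coordinate is smallest.

**Theorem 3.5 (Comparison).** *As $m\to\infty$, the following statements hold:*

(i) *If $d\ge3$, then $p_m\sim(S/2)^d\,m^{1-d}$. Conditionally on $B\le^lA$, the number of points of $A\cup B$ outside $b^*+K$ converges in law to a sum of $d$ independent variables, each taking the value $k\ge0$ with probability $Z_k(1/2)/S$.*

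(ii) *If $d=2$, then $p_m\sim(2\pi m)^{-1/2}$. Let $k_m=o(m^{1/4})$. Conditionally on $B\le^lA$, with probability tending to $1$, every $b\in B$ leaves more than $k_m$ points of $A\cup B$ outside $b+K$.*

*Proof.* (i) By Theorem 3.3, the error in Lemma 2.1 is $O(m^{-d})$. The same theorem, with $N=2m$ and $z=1/2$, now gives

$$p_m\sim\tfrac12(2m)^{1-d}S^d,\qquad\mathbb P(H_{\mathbf k}\mid B\le^lA)\to\prod_j\frac{Z_{k_j}(1/2)}S.$$

These limits add up to $1$. On $H_{\mathbf k}\cap\{B\le^lA\}$, the distinguished point $y$ is minimal, so it belongs to $B$ and equals $b^*$. Exactly $|\mathbf k|$ points lie outside $y+K$.

(ii) Order a planar sample by its first coordinate. The minimal points are then the lower records of the second coordinate. The record events are independent, and the $i$th has probability $1/i$ (Rényi [12]). Hence

$$Z_{2m}(1/2)=\prod_{i=1}^{2m}\Big(1-\frac1{2i}\Big)\sim(2\pi m)^{-1/2},$$

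while the error in Lemma 2.1 is $O(1/m)$. A point $b$ leaving at most $k_m$ points outside $b+K$ is among the $k_m+1$ smallest in both coordinates. Such a point exists with probability at most $(k_m+1)^2/(2m)=o(p_m)$. □

## 4 The Number of Minimal Solutions

In this section we evaluate (2.2). We write

$$\tau=\frac n{m^{d-1}},\qquad\Lambda(\tau)=\frac{(\log\tau)^{d-1}}{(d-1)!}.$$

We first separate the position of $A$ from its shape. Let $\mu_j$ be the least $j$th coordinate in $A$, and put $\xi_j=m\mu_j$ and $\Xi=\xi_1\cdots\xi_d$. The $\xi_j$ are independent, with density $(1-s/m)^{m-1}$ on $[0,m]$. This density lies between $1-s$ and $1$. Let $A^\circ$ be the image of $A$ under the map

$$y\longmapsto\Big(\frac{(y_j-\mu_j)_+}{1-\mu_j}\Big)_{j=1}^d.\tag{4.1}$$

For $\mathbf g\in\{0,\dots,m\}^d$, define $B^{\mathbf g}$ as follows. Take a new sample of size $m$ and, independently for each $j$, replace by $0$ the $j$th coordinate of $g_j$ uniformly chosen points. Then $A^\circ$ is independent of $\xi$ and has the law of $B^{\mathbf 1}$. Put

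$$q_{\mathbf g}=\mathbb P(B^{\mathbf g}\le^lA^\circ\mid A^\circ),\qquad q=q_{\mathbf 1},\qquad\kappa_m=\mathbb E[1/q].$$

Since $0\in B^{\mathbf 1}$ with probability $m^{1-d}$, we have $q\ge m^{1-d}$.

**Lemma 4.1.** *We have $\mathbb E\,q\le4^dp_m$. Moreover, if $0<\delta\le1$, then on the event $\xi\in[0,\delta]^d$,*

$$(1-\delta)^d\,\Xi q\le p(A)\le\Xi q+\Delta,$$

*where $\Delta\ge0$ and $\mathbb E[\Delta\mid\xi]\le4^d\delta\,\Xi\,p_m$.*

*Proof.* For $a\in A$ and $b\in B$, the relation $b\le a$ holds if and only if it holds between their images under (4.1). Given $A$, the numbers of points of $B$ with $j$th coordinate below $\mu_j$ are independent, with laws

$$\psi(g,\mu_j)=\binom mg\mu_j^g(1-\mu_j)^{m-g}.$$

Given that these numbers form the vector $\mathbf g$, the image of $B$ has the law of $B^{\mathbf g}$. Also $q_{\mathbf g}=0$ if some $g_j=0$. Thus

$$p(A)=\sum_{\mathbf g\ge\mathbf 1}q_{\mathbf g}\prod_j\psi(g_j,\mu_j),\qquad p_m=\sum_{\mathbf g\ge\mathbf 1}\mathbb E\,q_{\mathbf g}\prod_j\bar\psi(g_j).\tag{4.2}$$

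Here $\bar\psi(g)=\mathbb E\,\psi(g,\mu_1)$ is the probability that a random ordering of $A\cup B$ begins with exactly $g$ points of $B$. Therefore, for $g\geq1$,

$$\bar\psi(g)=\frac{m\,(m)_g}{(2m)_{g+1}}\ge\frac{(m)_g}{2(2m)^g},\qquad\frac{\psi(g,\mu_j)}{\bar\psi(g)}\le\frac{2(2\xi_j)^g}{g!}\le4\xi_j^g.$$

In particular $\bar\psi(1)\ge1/4$, which gives $\mathbb E\,q\le4^dp_m$.

The term $\mathbf g=\mathbf 1$ of $p(A)$ equals $\Xi q\prod_j(1-\mu_j)^{m-1}$, which lies between $(1-\delta)^d\Xi q$ and $\Xi q$. Let $\Delta$ be the sum of the other terms. For each of them $\prod_j4\xi_j^{g_j}\le4^d\delta\,\Xi$. Comparing the two sums in (4.2) gives the bound on $\mathbb E[\Delta\mid\xi]$. □

**Theorem 4.2.** *As $\tau\to\infty$,*

$$R(n,m)\sim\kappa_m\Lambda(\tau).$$

*If $d\ge3$, this holds uniformly in $m\geq1$. If $d=2$, it holds for each fixed $m$.*

*Proof.* There is $C$ such that $4^dm^{d-1}p_m\le C$ for all the values of $m$ considered. For $d\ge3$ this follows from Theorem 3.5(i). Put $\hat q=m^{d-1}q$. Then $\hat q\ge1$, and $\mathbb E\,\hat q\le C$ by Lemma 4.1. By Jensen's inequality,

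$$1/C\le\mathbb E[1/\hat q]=\kappa_m/m^{d-1}\le1.\tag{4.3}$$

In view of (2.2), it suffices to prove that, uniformly in these $m$,

$$\frac\tau{\Lambda(\tau)}\,\mathbb E(1-p(A))^{n-1}=\mathbb E[1/\hat q]+o(1).\tag{4.4}$$

Fix $0<\delta\le1/2$, and note that $n\ge\tau\to\infty$. A product of $d$ independent uniform variables has density $(-\log u)^{d-1}/(d-1)!$. Hence, for $c>0$,

$$\frac\tau{\Lambda(\tau)}\int_{[0,\delta]^d}e^{-c\tau s_1\cdots s_d}\,ds=\int_0^{\delta^d\tau}e^{-cu}\Big(\frac{\log(\delta^d\tau/u)}{\log\tau}\Big)^{d-1}du\longrightarrow\frac1c.\tag{4.5}$$

The left side is positive and decreasing in $c$, and the limit is continuous and vanishes at infinity. So the convergence is uniform on every half-line $c\ge c_1>0$.

We first show that the event $\max_j\xi_j>\delta$ is negligible. One point of $B$ below $\mu$ suffices for $B\le^lA$, so

$$(1-p(A))^{n-1}\le(1-\Xi/m^d)^{m(n-1)}\le e^{-\tau\Xi/2}.$$

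The $\xi_j$ have densities at most $1$. We integrate over $\xi_2$ and then distinguish whether some $\xi_j$ with $j\ge3$ is less than $1/\tau$. This gives

$$\mathbb E[e^{-\tau\Xi/2};\xi_1>\delta]\le\mathbb E\min\Big\{1,\frac2{\delta\tau\,\xi_3\cdots\xi_d}\Big\}\le\frac d\tau+\frac{2(1+\log\tau)^{d-2}}{\delta\tau}.\tag{4.6}$$

The bound is $o(\Lambda(\tau)/\tau)$, and by symmetry it holds for every coordinate.

From now on let $\xi\in[0,\delta]^d$. There the density of $\xi$ lies between $(1-\delta)^d$ and $1$. For $n\ge1/\delta$, Lemma 4.1 gives

$$(1-p(A))^{n-1}\le\exp\big(-(1-\delta)^{d+1}\hat q\,\tau\Xi\big).$$

Since $\hat q$ and $\xi$ are independent, (4.5) shows that the left side of (4.4) is at most

$$(1-\delta)^{-d-1}\mathbb E[1/\hat q]+o(1).$$

For the lower bound, let $D$ be the event $\Delta>\sqrt\delta\,m^{1-d}\Xi$. By Lemma 4.1, $\mathbb P(D\mid\xi)\le C\sqrt\delta$. Outside $D$ we have $p(A)\le(1+\sqrt\delta)\Xi q\le\delta$, and so $1-p(A)\ge\exp(-p(A)/(1-\delta))$. Put $c_\delta=(1+\sqrt\delta)/(1-\delta)$. Since $c_\delta\hat q\ge1$, we have, both on and outside $D$,

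$$(1-p(A))^{n-1}\ge e^{-c_\delta\hat q\tau\Xi}-1_D\,e^{-\tau\Xi}.$$

By (4.5), the left side of (4.4) is at least

$$(1-\delta)^dc_\delta^{-1}\,\mathbb E[1/\hat q]-C\sqrt\delta-o(1).$$

Letting $\delta\to0$ proves (4.4). □

We can now answer the second question. Let $V(n,m)$ be the expected number of solutions of (P) for the vector criterion. Let $I(n,m)$ be the expected number of $l$-minimal solutions whose value has an ideal point.

**Corollary 4.3.** *Let $d\ge2$. As $\tau\to\infty$, $I(n,m)\sim\Lambda(\tau)$ uniformly in $m$. If $n\to\infty$ and $\log m=o(\log n)$, then also $V(n,m)\sim\Lambda(\tau)$. In particular, for fixed $m$,*

$$\lim_{n\to\infty}\frac{V(n,m)}{R(n,m)}=\lim_{n\to\infty}\frac{I(n,m)}{R(n,m)}=\frac1{\kappa_m}\le\frac1{2-m^{1-d}}.$$

*Proof.* The set $A$ has an ideal point if and only if $0\in A^\circ$. This event has probability $m^{1-d}$ and is independent of $\xi$. On it, $1-p(A)=(1-\Xi/m^d)^m$. Thus

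$$I(n,m)=\tau\,\mathbb E(1-\Xi/m^d)^{m(n-1)}.$$

For $\xi\in[0,\delta]^d$ and $n\ge1/\delta$, the integrand lies between $e^{-\tau\Xi/(1-\delta)}$ and $e^{-(1-\delta)\tau\Xi}$. The first statement follows from (4.5) and (4.6) on letting $\delta\to0$.

An ideal point of an $l$-minimal value is minimal in the union of all the values. Therefore

$$I(n,m)\le V(n,m)\le\mathbb E\,M_{nm}=I(nm,1)\sim\Lambda(nm),$$

which proves the second statement. The two limits now follow from Theorem 4.2. Finally, $q=m^{1-d}$ when $0\in A^\circ$, and $q\le1$ otherwise, so $\kappa_m\ge2-m^{1-d}$. □

**Example 4.4.** Let $d=m=2$. With probability $1/2$ we have $0\in A^\circ$ and $q=1/2$. Otherwise $A^\circ=\{(0,v),(u,0)\}$ with $u,v$ independent and uniform, and $q=(1+uv)/2$. Hence

$$\kappa_2=1+\int_0^1\!\!\int_0^1\frac{du\,dv}{1+uv}=1+\frac{\pi^2}{12}.$$

So, in expectation and for large $n$, the vector criterion finds about $55\%$ of the $l$-minimal solutions.

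It remains to treat bounded $\tau$. Let $\Pi$ and $\Pi'$ be independent Poisson processes of unit intensity on $[0,\infty)\times[0,1]^{d-1}$. Put

$$w(s)=\mathbb P\big(\Pi\cap\{y_1<s\}\subset\Pi'+K\ \big|\ \Pi\big),\qquad W=\int_0^\infty w(s)\,ds.$$

We have $W>0$, because $w=1$ up to the first point of $\Pi$. Let $(w_j,W_j)$, $1\le j\le d$, be independent copies of $(w,W)$.

**Theorem 4.5 (Threshold).** *Let $d\ge3$. Then $\mathbb E\,W=S/2<\infty$ and, as $m\to\infty$, the following statements hold:*

(i) *$m^{d-1}p(A)$ converges in law to $W_1\cdots W_d$;*

(ii) *if $\tau\to\tau_0\in[0,\infty)$, then $R(n,m)/n\to\mathbb E\exp(-\tau_0W_1\cdots W_d)$;*

(iii) *$\kappa_m/m^{d-1}$ converges to a limit in $(0,1]$.*

*Proof.* The points of $\Pi\cup\Pi'$ with $y_1<s$ are Poisson in number, with mean $2s$. Each belongs to $\Pi'$ with probability $1/2$, independently of the others. Hence

$$\mathbb E\,w(s)=\sum_{k\ge0}e^{-2s}\frac{(2s)^k}{k!}Z_k(1/2),$$

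and integration gives $\mathbb E\,W=S/2$.

(i) Fix $h>0$ and put

$$p^h(A)=\mathbb P\big(B\le^lA,\ B\cap[0,h/m]^d\ne\emptyset\ \big|\ A\big).$$

The expected number of pairs of points of $B$ in $[0,h/m]^d$ is $O(m^{2-2d})$. So, if $B'$ is a new sample of size $m-1$,

$$m^{d-1}p^h(A)=\int_{[0,h]^d}\mathbb P\big(B'\cup\{s/m\}\le^lA\mid A\big)\,ds+O(m^{1-d}).$$

The event under the integral says that, for each $j$, every $a\in A$ with $ma_j<s_j$ lies above some $b\in B'$. Such a point $b$ also satisfies $mb_j<s_j$. Thus the $j$th condition involves only the slab $\{y_j\le h/m\}$.

In that slab, multiply the $j$th coordinate by $m$ and move it to the first place. The $d$ configurations so obtained from $A$ converge jointly, in total variation, to independent copies of $\Pi\cap\{y_1\le h\}$. Indeed, the Poisson approximation of the binomial law applies to the union of the slabs, which has volume $O(1/m)$, and their pairwise intersections have volume $O(1/m^2)$. The same holds for $B'$. Consequently,

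$$m^{d-1}p^h(A)\longrightarrow\prod_j\int_0^hw_j(s)\,ds\quad\text{in law}.$$

The left side is at most $h^d$, so the means converge as well. By Theorem 3.5(i),

$$\lim_{m\to\infty}m^{d-1}\mathbb E[p(A)-p^h(A)]=(S/2)^d-\Big(\mathbb E\int_0^hw(s)\,ds\Big)^d.$$

The right side tends to $0$ as $h\to\infty$. Since $p(A)\ge p^h(A)$, statement (i) follows.

(ii) By (i), $(1-p(A))^{n-1}$ converges in law to $\exp(-\tau_0W_1\cdots W_d)$. These variables are bounded, so (2.2) gives the result.

(iii) Let $0<\delta<1$. By Theorem 4.2 there is an integer $\tau_0\geq2$ such that

$$1-\delta\le\frac{R(\tau_0m^{d-1},m)}{\kappa_m\Lambda(\tau_0)}\le1+\delta\quad\text{for all }m.$$

By (ii), $R(\tau_0m^{d-1},m)/m^{d-1}$ converges. The upper and lower limits of $\kappa_m/m^{d-1}$, which lie in $[1/C,1]$ by (4.3), therefore differ by a factor of at most $(1+\delta)/(1-\delta)$. Let $\delta\to0$. □

In particular, for $d\ge3$ and $n\to\infty$, the proportion $R(n,m)/n$ tends to $1$ if and only if $n/m^{d-1}\to0$. It tends to $0$ if and only if $n/m^{d-1}\to\infty$. The last theorem shows that this fails in the plane.

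**Theorem 4.6.** *Let $d=2$. There is a constant $\gamma\in[1/2,1)$ such that $-\log p(A)/\log m\to\gamma$ in probability as $m\to\infty$. Consequently, for every $\varepsilon>0$ and as $m\to\infty$, the proportion $R(n,m)/n$ tends to $1$ if $n\le m^{\gamma-\varepsilon}$, and to $0$ if $n\ge m^{\gamma+\varepsilon}$.*

*Proof.* Now let $\Pi$ and $\Pi'$ be independent Poisson processes of unit intensity on $(0,\infty)^2$. For a finite subset $E$ of this quadrant, put

$$\varphi(E)=-\log\mathbb P(E\subset\Pi'+K).$$

This function is finite and increasing. Increasing events of a Poisson process are positively correlated (the Harris inequality, see [11]), so $\varphi(E\cup E')\le\varphi(E)+\varphi(E')$. The inequality is strict for two singletons, because the rectangles below them overlap.

Let $E_{s,t}$ be the set of minimal points of $\Pi$ with first coordinate in $[e^s,e^t)$. The minimal points have intensity $e^{-uv}\,du\,dv$, so $E_{s,t}$ is almost surely finite. Since $E_{0,1}$ has at least two points with positive probability,

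$$\mathbb E\,\varphi(E_{0,1})<\mathbb E\sum_{a\in E_{0,1}}\varphi(\{a\})=-\int_1^e\!\!\int_0^\infty e^{-uv}\log(1-e^{-uv})\,dv\,du=1.$$

The map $(u,v)\mapsto(u/e,ev)$ preserves area, order and $\varphi$. It shifts the independent restrictions of $\Pi$ to the strips $e^i\le u<e^{i+1}$, so it acts ergodically. Thus the variables $\varphi(E_{s,t})$, for integers $s<t$, form a nonnegative, integrable, stationary and ergodic subadditive array. By Kingman's theorem [9], almost surely

$$\frac{\varphi(E_{0,t})}t\longrightarrow\gamma:=\inf_{k\ge1}\frac{\mathbb E\,\varphi(E_{0,k})}k<1.\tag{4.7}$$

By monotonicity this also holds for real $t\to\infty$.

We transfer (4.7) to samples. Let $E_m$ be the set of minimal points of $\Pi\cap([0,m]\times[0,1])$. It differs from $E_{0,\log m}$ only by minimal points of $\Pi$ in $(0,1]^2\cup[1,\infty)^2$. These form an almost surely finite set which does not depend on $m$. Hence $\varphi(E_m)/\log m\to\gamma$.

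Dividing first coordinates by $m$ turns $\Pi\cap([0,m]\times[0,1])$ into a sample whose size $\nu$ is Poisson with mean $m$. Construct $A$ from it by adding or deleting $|\nu-m|$ random points. The minimal set changes only if one of these points is minimal in the larger sample, which has probability $O(m^{-1/2}\log m)$.

Let $p^{(N)}(A)$ be the conditional probability, given $A$, that a new sample of size $N$ precedes $A$. Let $\tilde p(A)$ be its average over a Poisson variable $N$ with mean $m$. We have shown that $-\log\tilde p(A)/\log m\to\gamma$ in probability.

Since $p^{(N)}(A)$ increases with $N$, we have $\tilde p(A)\ge p(A)/3$ for large $m$. Conversely, let $k$ be the number of minimal points of $A$. A sample of size $N\ge m$ which precedes $A$ has a subset of $k$ points which does so. A random subset of size $m$ contains these points with probability $(m)_k/(N)_k$. Thus $p^{(N)}(A)\le p(A)\,(N)_k/(m)_k$ for $N\geq m$. The Poisson mean of $(N)_k$ is $m^k$, so

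$$\tilde p(A)\le p(A)\Big(1+\frac{m^k}{(m)_k}\Big).$$

As $\mathbb E\,k=O(\log m)$, the last factor tends to $2$ in probability. This proves that $-\log p(A)/\log m\to\gamma$ in probability.

Theorem 3.5(ii) and Markov's inequality give $\gamma\ge1/2$. The statements about $R(n,m)$ follow from (2.2). □

In conclusion, with at least three independent objectives, a large random set precedes another essentially only by containing a nearly ideal point. Nevertheless, for fixed $m$ and large $n$, only a fraction of order $m^{1-d}$ of the $l$-minimal solutions, in expectation, have an ideal point or are found by the vector criterion. In the plane, the value of $\gamma$ and the growth of $\kappa_m$ remain open. There Lemma 4.1 and Theorem 3.5(ii) give only $c\sqrt m\le\kappa_m\le m$ for some $c>0$.
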